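# A nonlinear rescaling method with R-superlinearly convergent residuals for every $C^\infty$ convex program with a KKT pair

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct a nonlinear rescaling (NR) method whose Karush-Kuhn-Tucker (KKT) residual converges to zero R-superlinearly for every convex program that has infinitely differentiable data and a KKT pair. No second order condition, strict complementarity, error bound or analyticity is assumed. The rate is measured against the total number of evaluations and operations of exact real arithmetic, with the problem dimensions fixed.

The result is sharp for deterministic methods. With finitely many derivatives no rate faster than linear can be guaranteed, and with $C^\infty$ data no particular superlinear rate can be guaranteed. For $n$ variables and $C^{r+1}$ data with $r$ large, an NR step with a large scaling parameter $k$ needs $O(r^{-2^{1-n}}\ln k)$ evaluations. This exponent of $r$ is optimal among deterministic methods for the wider class of equations to which our inner procedure applies.

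**Key words.** Nonlinear rescaling, superlinear convergence, degeneracy, cutting planes, complexity.

## 1. Introduction

Nonlinear rescaling methods [15] solve a constrained problem through unconstrained minimizations of a rescaled Lagrangian. A large scaling parameter $k$ makes one such minimization very accurate, but also ill-conditioned. Griva and Polyak [4] showed that the ill-conditioning is harmless under the standard second order optimality conditions. Near the solution $k$ can grow rapidly while only one primal-dual Newton step is made per update, which gives 1.5-Q-superlinear convergence. Polyak [16] later obtained a quadratic rate under these conditions.

It is natural to ask what superlinear convergence really requires. Uniqueness of the multipliers can be dropped [20], and nondegeneracy can be replaced by suitable error bounds [8]. For algebraic problems one can use Puiseux expansions, as in recent work on semidefinite optimization [1], [12] and on corank-one polynomial systems [7].

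These results all control the problem near its solution, through a growth condition or through algebraic structure. A smooth convex program need have neither, since its data may be flat to infinite order in some directions. For this general class the best guarantee known to us is the linear rate of cutting plane methods [11], [13]. Moreover, bisection is asymptotically nearly optimal for locating a zero of a $C^\infty$ function [19]. That result concerns the distance to the solution. We show that for the residual and the objective value the answer is different.

The first contribution is a procedure that performs one NR step in $o(\ln k)$ operations when the convex data are $C^\infty$ and a KKT pair exists (Theorems 1 and 2). The second is an update rule for $k$ that, under the same assumptions, gives global R-superlinear convergence of the residual and the objective value (Theorem 3). The third consists of lower bounds for deterministic methods. Theorem 4 shows that the smoothness assumption and the rate in Theorem 3 cannot be improved. Theorem 5 determines, up to a factor $\ln r$ and constants depending on the dimension, the high-accuracy complexity of the $C^r$ equations that the procedure solves, for large $r$.

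The procedure alternates ellipsoid cuts with interpolation along directions in which the solution is already well localized. Separate treatment of thin directions is an old idea [6], [9], [10], and using more smoothness than the oracle reveals appears, for instance, in [14]. The new point is a hierarchy of widths and interpolation degrees in which each phase saves more cuts than its interpolation costs. The results concern exact arithmetic, the constants are very large, and we make no claim of practical efficiency.

Section 2 fixes the problem and the cost model, and Section 3 analyzes one NR step. The inner procedure is studied in Section 4 and the complete method in Section 5. Section 6 contains the lower bounds, and Section 7 lists open questions.

## 2. Problem statement and assumptions

Let $f$ be convex and $c_1,\dots,c_m$ concave on $\mathbb R^n$, all twice continuously differentiable. We study the problem

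$$(\mathcal P)\qquad \min\{f(x)\mid c_i(x)\ge 0,\ i=1,\dots,m\}$$

with Lagrangian $L(x,\lambda)=f(x)-\sum_i\lambda_ic_i(x)$. Apart from smoothness we make one assumption.

**A.** There is a KKT pair $(x^*,\lambda^*)$, that is,

$$\nabla_xL(x^*,\lambda^*)=0,\quad c(x^*)\ge0,\quad\lambda^*\ge0,\quad\lambda_i^*c_i(x^*)=0,\quad i=1,\dots,m.$$

This holds, for example, if a solution exists and Slater's condition is satisfied.

Unmarked norms are Euclidean. For $\lambda\ge0$ we use the merit function of [4],

$$\nu(x,\lambda)=\max\Big\{\|\nabla_xL(x,\lambda)\|,\ -\min_ic_i(x),\ \sum_i\lambda_i|c_i(x)|\Big\}.$$

By convexity, $f(x^*)\le L(x,\lambda^*)$ and $f(x^*)\ge L(x,\lambda)+\langle\nabla_xL(x,\lambda),x^*-x\rangle$. Hence

$$-\Big(\sum_i\lambda_i^*\Big)\nu(x,\lambda)\le f(x)-f(x^*)\le(1+\|x-x^*\|)\,\nu(x,\lambda).\tag{2.1}$$

An *evaluation* is the computation at one point of

$$\Phi(x)=(\nabla f(x),c(x),\nabla c(x)).\tag{2.2}$$

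An *operation* is an evaluation, an arithmetic operation, a square root or a comparison of real numbers. A sequence $\varepsilon_t\ge0$ converges to zero *R-superlinearly* if $\varepsilon_t^{1/t}\to0$.

Given $R\ge1$, put $X=\{x:\|x\|\le2R+n\}$. We write $\|\Phi\|_r$ for the largest absolute value on $X$ of the derivatives of orders $0,\dots,r$ of the components of $\Phi$ along unit directions. The symbols $C_n$ and $c_n$ denote positive constants that depend only on $n$.

## 3. Equivalent problem and the rescaling step

We take the logarithmic modified barrier with quadratic extrapolation [2], [4], defined by $\psi(0)=0$ and

$$\psi'(\tau)=\begin{cases}(1+\tau)^{-1},&\tau\ge-1/2,\\-4\tau,&\tau\le-1/2.\end{cases}$$

The function $\psi'$ is positive, decreasing and Lipschitz with constant 4. Also

$$\tau\psi'(\tau)\le1\ \text{ for }\tau\ge0,\qquad\psi'(\tau)\ge-4\tau\ \text{ for }\tau\le0.\tag{3.1}$$

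For $k\ge1$ the constraints of $(\mathcal P)$ are equivalent to $k^{-1}\psi(kc_i(x))\ge0$. We form the Lagrangian of the equivalent problem with unit multipliers and add a proximal term, as in [5]:

$$\mathcal L_k(x)=f(x)-k^{-1}\sum_i\psi(kc_i(x))+(2k)^{-1}\|x\|^2.$$

This function is strongly convex with modulus $1/k$. Its gradient

$$G_k(x)=\nabla f(x)-\sum_i\psi'(kc_i(x))\nabla c_i(x)+x/k\tag{3.2}$$

therefore has a unique zero $x_k$. One *NR step* finds an approximation $\hat x$ of $x_k$ and sets

$$\hat\lambda_i=\psi'(kc_i(\hat x)),\quad i=1,\dots,m.\tag{3.3}$$

**Lemma 1.** *Let **A** hold, and let $R\ge1$ satisfy*

$$R^2\ge\|x^*\|^2+\|\lambda^*\|^2/4+2m.\tag{3.4}$$

*Then $\|x_k\|\le R$. If $\|\hat x-x_k\|\le k^{-2}$, then $\nu(\hat x,\hat\lambda)\le C_0/k$, where $C_0$ depends only on $n$, $m$, $R$ and $\|\Phi\|_1$.*

*Proof.* Write $x=x_k$, $\tau_i=kc_i(x)$ and $\lambda_i=\psi'(\tau_i)$. Monotonicity of $\nabla f$, assumption **A** and concavity give

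$$\langle\nabla f(x),x-x^*\rangle\ge\sum_i\lambda_i^*\langle\nabla c_i(x^*),x-x^*\rangle\ge\sum_i\lambda_i^*c_i(x).$$

Concavity also gives $\langle\nabla c_i(x),x-x^*\rangle\le c_i(x)$. Multiplying $G_k(x)=0$ by $k(x-x^*)$, we obtain

$$\tfrac12(\|x\|^2-\|x^*\|^2)\le\langle x,x-x^*\rangle\le\sum_i(\psi'(\tau_i)-\lambda_i^*)\tau_i.$$

By (3.1), the $i$-th term is at most $1+(\lambda_i^*)^2/8-2\min\{\tau_i,0\}^2$. Thus

$$\|x\|^2+4\sum_i\min\{\tau_i,0\}^2\le R^2.$$

It follows that $\|x\|\le R$, $\tau_i\ge-R/2$, $\lambda_i\le1+2R$ and $\lambda_i|\tau_i|\le R(1+2R)$. Since $\nabla_xL(x,\lambda)=-x/k$, we get $\nu(x,\lambda)=O(1/k)$.

Finally, $|\hat\lambda_i-\lambda_i|\le4\|\Phi\|_1/k$, and $\nu$ is Lipschitz for $x\in X$ and bounded $\lambda$. All constants depend only on the stated quantities. ∎

## 4. The rescaling step at sublogarithmic cost

By Lemma 1, accuracy $O(1/k)$ requires one approximate solution of $G_k(x)=0$. We treat a more general equation

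$$G(x):=\Gamma(x,\Phi(x))=0.\tag{4.1}$$

Here $\Phi$ is any $C^r$ map available through evaluations. The map $\Gamma$ is known. Its graph is given by a first-order formula over the reals in which the number of variables, the number of polynomial relations and their degrees are at most $p$.

Let $\ell$ be an integer with $\delta:=2^{-\ell}\le1/(8n^2)$. We assume the following.

**C1.** There is $z^*$ with $\|z^*\|\le R$ and $\langle G(x),x-z^*\rangle\ge\delta\|x-z^*\|^2$ for all $x\in X$.

**C2.** If $x\in X$ and $\|w-\Phi(x)\|_\infty\le1$, then $\|\Gamma(x,w)-G(x)\|\le\delta^{-1}\|w-\Phi(x)\|_\infty$.

**C3.** $n2^{nr}\|\Phi\|_r\le\delta^{-1}$.

The goal is to find $z^*$ within distance $\delta$. We use two known results.

**Proposition 1** (shallow cuts [6, Section 3.3]). *There is $\theta=\theta(n)>1$ such that, for $1\le q\le n$ and any unit vector $a\in\mathbb R^q$, the set $\{\xi:\|\xi\|\le1,\ \langle a,\xi\rangle\le1/(2n)\}$ lies in an ellipsoid $\{\xi:\|T_a(\xi-\xi_a)\|\le1\}$ with $|\det T_a|\ge\theta$.*

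For each $q\le n$ we fix a finite $1/(4n)$-net $\mathcal N_q$ of the unit sphere of $\mathbb R^q$, together with these $T_a$ and $\xi_a$.

**Proposition 2** (Renegar [17], [18]). *Consider first-order formulas over the reals with boundedly many variables and polynomial relations, real coefficients, and degrees at most $d\ge2$. There is $\kappa_0$, depending only on those bounds, for which the following hold.*

*(a) A sentence can be decided in $d^{\kappa_0}$ operations.*

*(b) If $0<\eta<\varrho$ and the set defined by a formula meets the ball $\|z\|\le\varrho$, then a point within distance $\eta$ of this set can be found in $d^{\kappa_0}\ln\ln(3+\varrho/\eta)$ operations.*

If $z^*$ were localized in a set of diameter about $\delta^{5/r}$, one interpolating polynomial would finish the work. Cutting planes, however, control volume and not diameter. They may keep shrinking one direction while the others stay long. We therefore stop cutting a direction once it is thin, and interpolate along it from then on.

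Choose integers $d_1,\dots,d_n\in[5,r]$ and set

$$D_0=1,\qquad D_j=d_1\cdots d_j,\qquad\rho_j=2^{-\lceil5\ell/d_j\rceil}.$$

Then $\delta\le\rho_j\le1/2$ and $\rho_j^{d_j}\le\delta^5$.

In phase $j=0,\dots,n$ we use orthonormal coordinates $x=(u,v)\in\mathbb R^j\times\mathbb R^{n-j}$ and write $z^*=(u^*,v^*)$. We have a box

$$U=\prod_{i\le j}[\bar u_i-\rho_i,\bar u_i+\rho_i]$$

that contains $u^*$.

Given $\bar v$, put $P=U\times\{\bar v\}$. Let $\tilde\Phi$ be the tensor product interpolant of $\Phi$ on $P$ with $d_i$ equally spaced nodes, including the endpoints, in the variable $u_i$. It requires $D_j$ evaluations. For $j=0$ the set $P$ is a single point, and for $j=n$ it equals $U$. Define $\tilde G(y)=\Gamma(y,\tilde\Phi(y))$ and

$$K(P)=\Big\{z:\ \langle\tilde G(y),y-z\rangle\ge\tfrac\delta2\big(\|y-z\|^2-\delta^4\big)\ \text{ for all }y\in P\Big\}.\tag{4.2}$$

This set is an intersection of closed balls, so it is convex and compact.

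**Lemma 2.** *Let **C1**–**C3** hold, $u^*\in U$ and $\|\bar v\|\le R$. Then $z^*\in K(P)$. If $z,z'\in K(P)$ and $(z+z')/2\in P$, then $\|z-z'\|\le2\delta^2$.*

*Proof.* Points of $P$ have norm at most $2R+\sqrt n$, so $P\subset X$.

Let $I_i$ denote interpolation in $u_i$. Its operator norm for the uniform norm is at most $2^{d_i}$. Its error on each component of $\Phi$ is at most $\|\Phi\|_r(2\rho_i)^{d_i}$. The identity

$$\mathrm{Id}-I_1\cdots I_j=\sum_{i\le j}I_1\cdots I_{i-1}(\mathrm{Id}-I_i)$$

and **C3** give $\|\tilde\Phi-\Phi\|_\infty\le n2^{nr}\|\Phi\|_r\delta^5\le\delta^4$ on $P$. By **C2**, $\|\tilde G-G\|\le\delta^3$ on $P$.

For $y\in P$ and $\sigma=\|y-z^*\|$, condition **C1** now yields

$$\langle\tilde G(y),y-z^*\rangle\ge\delta\sigma^2-\delta^3\sigma\ge\tfrac\delta2(\sigma^2-\delta^4).$$

Thus $z^*\in K(P)$. For the second claim, add the inequalities (4.2) for $z$ and $z'$ at $y=(z+z')/2$. The left sides cancel, leaving $\|z-z'\|^2/4\le\delta^4$. ∎

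Figure 1 states the procedure. Within each phase it maintains an ellipsoid $E=\{v:\|B(v-\bar v)\|\le1\}$.

> **Step 1.** Set $j:=0$.
>
> **Step 2.** If $j=n$, go to Step 7. Otherwise set $\bar v:=0$ and $B:=R^{-1}I_{n-j}$.
>
> **Step 3.** If a row $b$ of $B$ has $\|b\|\ge1/\rho_{j+1}$, change the $v$-coordinates orthogonally so that $b/\|b\|$ becomes coordinate direction $j+1$. In that case set $\bar u_{j+1}:=\langle b,\bar v\rangle/\|b\|$, increase $j$ by one and go to Step 2.
>
> **Step 4.** If $\|\bar v\|>R$, put $K:=\{z:\|z\|\le R\}$. Otherwise interpolate on $P=U\times\{\bar v\}$ and put $K:=K(P)$. Let $V=\{v:(u,v)\in K\text{ for some }u\in U\}$.
>
> **Step 5.** Using Proposition 2(a), find $a\in\mathcal N_{n-j}$ such that $\langle a,B(v-\bar v)\rangle\le1/(2n)$ for all $v\in V\cap E$.
>
> **Step 6.** Set $\bar v:=\bar v+B^{-1}\xi_a$, then $B:=T_aB$. Go to Step 3.
>
> **Step 7.** Interpolate on $U$. Using Proposition 2(b), output a point $\hat x$ within distance $\delta^2$ of $K(U)\cap U$.

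**Fig. 1.** The localization procedure.

Step 5 does not compute an accurate solution of any subproblem. It only selects a vector from a fixed finite list, so its cost does not depend on $\delta$.

**Lemma 3.** *Under **C1**–**C3**, the vector required in Step 5 exists, and the inclusions $u^*\in U$ and $v^*\in E$ hold throughout.*

*Proof.* Step 2 gives $v^*\in E$ because $\|z^*\|\le R$. In Step 3 we have $|\langle b,v^*-\bar v\rangle|\le1$, so the new coordinate of $z^*$ lies within $\rho_{j+1}$ of $\bar u_{j+1}$.

In Step 4 the set $V$ is convex and compact. It contains $v^*$, by Lemma 2 or by the bound $\|z^*\|\le R$. We claim that there is $v'\notin V$ with $\|v'-\bar v\|\le2\delta^2$.

If $\|\bar v\|>R$, take $v'=\bar v$. Otherwise choose any $e$ with $\|e\|=2\delta^2$. If both $\bar v+e$ and $\bar v-e$ were in $V$, then $K$ would contain two points at distance at least $4\delta^2$ with midpoint in $P$. This contradicts Lemma 2 and proves the claim.

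Separate $B(v'-\bar v)$ from $B(V-\bar v)$ by a unit vector $a_0$. Every row of $B$ has norm below $1/\rho_{j+1}\le1/\delta$. Hence, for $v\in V$,

$$\langle a_0,B(v-\bar v)\rangle\le2\delta^2\|B\|\le2\sqrt n\,\delta\le1/(4n).$$

Any $a\in\mathcal N_{n-j}$ with $\|a-a_0\|\le1/(4n)$ therefore passes the test in Step 5. By Proposition 1, Step 6 preserves $v^*\in E$. ∎

**Theorem 1.** *Under **C1**–**C3**, the procedure returns $\hat x$ with $\|\hat x-z^*\|\le\delta$. The number of evaluations is at most*

$$C_n\sum_{j=1}^nD_{j-1}\Big(\frac{\ell}{d_j}+\ln2R\Big)+D_n,\tag{4.3}$$

*and the number of operations is at most*

$$C\,\ell\sum_{j=1}^n\frac{D_{j-1}^{\kappa}}{d_j}+C'\ln\ell.\tag{4.4}$$

*The constant $C$ and the integer $\kappa\ge1$ depend only on $n$ and $p$. The constant $C'$ also depends on $R$ and $d_1,\dots,d_n$.*

*Proof.* In phase $j<n$, the quantity $|\det B|$ starts at $R^{-(n-j)}$ and grows by a factor at least $\theta$ with every cut. By Hadamard's inequality, the phase ends no later than when $|\det B|\ge\rho_{j+1}^{-(n-j)}$. The number of cuts in the phase is thus at most

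$$1+\frac{n\ln(R/\rho_{j+1})}{\ln\theta}\le C_n\Big(\frac{\ell}{d_{j+1}}+\ln2R\Big).$$

Each cut uses at most $D_j$ evaluations, and Step 7 uses $D_n$. This proves (4.3).

In Step 7 the set $K(U)\cap U$ contains $z^*$. Any two of its points have their midpoint in $U$, so its diameter is at most $2\delta^2$ by Lemma 2. Hence $\|\hat x-z^*\|\le3\delta^2\le\delta$.

Computing the coefficients of $\tilde\Phi$ takes a number of operations polynomial in $D_j$. Each test in Step 5 is a first-order sentence with degrees $O(D_j)$. Its numbers of variables and relations are bounded in terms of $n$ and $p$. By Proposition 2(a), one cut costs $O(D_j^\kappa)$ operations.

Step 7 costs $O(\ln\ell)$ by Proposition 2(b). So does the computation of $\delta$ and the $\rho_j$ by repeated squaring. This proves (4.4). ∎

We use two choices of the degrees, each governed by an integer $s\ge5$. The first is

$$d_j=s^{2^{j-1}},\quad\text{so that}\quad d_j=sD_{j-1}.\tag{4.5}$$

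With this choice (4.3) is at most

$$C_n\big(\ell/s+s^{2^n-1}\ln2R\big).\tag{4.6}$$

The second choice is

$$d_j=sD_{j-1}^{\kappa}.\tag{4.7}$$

With it (4.4) equals $Cn\ell/s+C'\ln\ell$.

From now on $\alpha=2^{1-n}$.

**Theorem 2.** *Let **A** and (3.4) hold, and let $\Phi$ be given by (2.2). In each case below, for every sufficiently large power of two $k$, one NR step computed by Fig. 1 gives $\nu(\hat x,\hat\lambda)\le C_0/k$ at the stated cost.*

*(a) If $\Phi\in C^r$ with $r\ge5^{2^{n-1}}$, then $C_nr^{-\alpha}\ln k$ evaluations suffice.*

*(b) If $\Phi\in C^\infty$ and $s\ge5$ is fixed, then with the degrees (4.7), $C_1s^{-1}\ln k$ operations suffice. Here $C_1$ depends only on $n$ and $m$.*

*(c) If $\|\Phi\|_r\le(Mr)^{Mr}$ for some $M$ and all $r\ge1$, as for analytic or Gevrey data, then $O((\ln k)^{1-2^{-n}})$ evaluations suffice.*

*Proof.* The map (3.2) has the form (4.1), with $p$ depending only on $n$ and $m$. Take $\delta=k^{-2}$. Condition **C1** holds with $z^*=x_k$, by strong convexity and Lemma 1. On bounded sets the Lipschitz constant of $\Gamma$ in $w$ is $O(k)$, so **C2** holds for large $k$. For fixed $r$, **C3** also holds for large $k$.

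For (a) use (4.5) with $s=\lfloor r^\alpha\rfloor$. For (b) use (4.7) with $r=d_n$. In both cases the lower order terms are absorbed when $k$ is large.

For (c) use (4.5) with $s=\lfloor\ell^{2^{-n}}\rfloor$ and $r=d_n\le\sqrt\ell$. The logarithm of the left side of **C3** is then $O(\sqrt\ell\ln\ell)$, so **C3** holds for large $k$. The bound (4.6) becomes $O(\ell^{1-2^{-n}})$.

In all cases Theorem 1 and Lemma 1 give the accuracy. ∎

*Remark 1.* The threshold for $k$ depends only on the dimensions, $R$, the chosen $r$ or $s$, and upper bounds for derivatives. It involves no measure of nondegeneracy.

## 5. Globally convergent method with dynamic scaling parameter update

The radius $R$ and the bounds on the derivatives are unknown, so we cannot tell which $s$ is usable for a given $k$. The method in Fig. 2 tries several scaling parameters in each round, with geometrically decreasing budgets. The merit function selects the best result.

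> **Step 1.** Set $(x,\lambda):=(0,(1,\dots,1))$ and $q:=1$.
>
> **Step 2.** For $i=1,\dots,q$ perform Steps 3 and 4.
>
> **Step 3.** Attempt an NR step with $s=R=5^i$, $k=2^{2^{i+q}}$, $\delta=k^{-2}$ and the degrees (4.7). Abandon it if a step of Fig. 1 fails, or if it needs more than $2^{q-i}$ operations, including the computation of these parameters.
>
> **Step 4.** If the attempt returns $(\hat x,\hat\lambda)$ with $\|\hat x\|\le R+1$ and $\nu(\hat x,\hat\lambda)<\nu(x,\lambda)$, set $(x,\lambda):=(\hat x,\hat\lambda)$.
>
> **Step 5.** Increase $q$ by one and go to Step 2.

**Fig. 2.** The NR method with dynamic scaling parameter update.

**Theorem 3.** *Let $f$ be convex and $c_1,\dots,c_m$ concave, all of class $C^\infty$, and let **A** hold. Let $(x^t,\lambda^t)$ be the pair held by the method of Fig. 2 after $t$ operations. Then*

$$\lim_{t\to\infty}\nu(x^t,\lambda^t)^{1/t}=0,\qquad\lim_{t\to\infty}|f(x^t)-f(x^*)|^{1/t}=0.$$

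*Proof.* The budgets in round $q$ sum to less than $2^q$. Counting operations and performing Step 4 changes this bound by a constant factor. Hence, if $q=q(t)$ is the last round completed after $t$ operations, then $t\le C_22^q$, where $C_2$ depends only on $n$ and $m$. In particular $q(t)\to\infty$.

Fix any $i$ so large that $R=5^i$ satisfies (3.4) and $C_1(4/5)^i\le1$. By Theorem 2(b), for all large $q$ the $i$-th attempt needs at most

$$C_15^{-i}2^{i+q}\le2^{q-i}$$

operations. It is therefore completed, and its output satisfies $\|\hat x\|\le R+1$. Consequently, for all large $t$,

$$\nu(x^t,\lambda^t)\le C_0\,2^{-2^{i+q}},\qquad\|x^t\|\le5^{q+1}+1.$$

By (2.1), both $\nu(x^t,\lambda^t)$ and $|f(x^t)-f(x^*)|$ are eventually at most

$$2^{-2^{i+q-1}}\le2^{-2^{i-1}t/C_2}.$$

The upper limits of their $t$-th roots are thus at most $2^{-2^{i-1}/C_2}$. Since $i$ can be arbitrarily large, both limits are zero. ∎

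*Remark 2.* The bound on $\nu$ uses only the monotonicity and smoothness of $\nabla f$. It therefore also holds for a variational inequality with a $C^\infty$ monotone map on $\mathbb R^n$ in place of $\nabla f$, provided a KKT pair exists. In that case $G_k$ has a unique zero because it is continuous and strongly monotone.

## 6. Lower bounds

We first show that Theorem 3 is sharp already for $n=1$ and $m=0$, where $\nu=|f'|$. The argument is a resisting oracle construction in the manner of [13], [19]. It bounds the error at the points where $f$ is evaluated. Other approximations can be included among these points by at most doubling the number of evaluations.

**Theorem 4.** *Consider any deterministic method that chooses $x^t\in\mathbb R$, $t\ge1$, from the values and derivatives of $f$ at $x^1,\dots,x^{t-1}$.*

*(a) For every $r\ge1$ there is a convex $f\in C^{r+1}$ with a unique minimizer such that $|f'(x^t)|\ge16^{-rt}$ for all $t$.*

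*(b) For every positive sequence $(\varepsilon_t)_{t\ge0}$ with $\varepsilon_t^{1/t}\to0$ there is a convex $f\in C^\infty$ with a unique minimizer $x^*$ such that $|f'(x^t)|\ge\varepsilon_t$ and $|x^t-x^*|\ge8^{-t}$ for all $t$.*

*Proof.* In case (a) put $w_t=16^{-rt}$. In case (b) put $w_t=\sup_{\tau\ge t}3^{\tau-t}\varepsilon_\tau$, so that $w_t\ge\varepsilon_t$ and $w_t^{1/t}\to0$. In both cases $w_t\le w_{t-1}/3$.

Let $h_t=8^{-t}$, $a_0=0$ and $J_t=[a_t-h_t,a_t+h_t]$. Given $x^t$, set $a_t=a_{t-1}+2h_t$ if $x^t\le a_{t-1}$, and $a_t=a_{t-1}-2h_t$ otherwise. Then $J_t\subset J_{t-1}$ and $\operatorname{dist}(x^t,J_t)\ge h_t$.

Define $b_t$ by

$$(w_{t-1}-w_t)b_t=w_{t-1}a_{t-1}-w_ta_t.$$

Then $|b_t-a_{t-1}|\le h_t$. Let $p_t$ be the sum of two rescaled copies of a fixed even, nonnegative $C^\infty$ bump function. They are centered at $b_t\pm6h_t$, and each has support radius $h_t$ and mass $(w_{t-1}-w_t)/2$. Their supports lie in $J_{t-1}$, on opposite sides of $J_t$. Put

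$$f(x)=\sum_{t\ge1}\int|x-y|\,p_t(y)\,dy.$$

By telescoping, $\sum_{\tau>t}p_\tau$ has mass $w_t$ and barycenter $a_t$, and it is supported in $J_t$. Outside $J_t$ its contribution to $f$ is therefore $w_t|x-a_t|$. Thus the answer at $x^t$ does not depend on later choices, and the construction is consistent.

At the endpoints of $J_t$ we have $f'=\pm w_t$. By convexity, $|f'|\ge w_t$ outside $J_t$, and the unique minimizer is the common point of all $J_t$.

Finally, $f''=2\sum_tp_t$ and $|p_t^{(i)}|=O(w_{t-1}8^{(i+1)t})$ for each fixed $i$. Hence $f\in C^{r+1}$ whenever $\sum_tw_t8^{rt}<\infty$. This holds for the given $r$ in case (a) and for every $r$ in case (b). ∎

Next we show that the exponent $\alpha=2^{1-n}$ cannot be improved under the assumptions of Section 4. Take $R=1$, and let $\mathcal G(r,\ell)$ be the class of $C^r$ maps $G:\mathbb R^n\to\mathbb R^n$ that satisfy **C1** and $\|G\|_r\le1$. Let $N(r,\ell)$ be the least worst-case number of evaluations of $G$ and its Jacobian with which a deterministic method finds $z^*$ within $2^{-\ell}$ on this class.

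**Theorem 5.** *For $r\ge5^{2^{n-1}}$ and all $\ell\ge\ell_0(n,r)$,*

$$c_n\,\frac{r^{-\alpha}}{\ln r}\,\ell\ \le\ N(r,\ell)\ \le\ C_n\,r^{-\alpha}\ell.$$

*Proof.* The upper bound follows from Theorem 1 and (4.6), with $\Gamma(x,w)=w$ and $s=\lfloor r^\alpha\rfloor$.

For the lower bound we add to $G$ terms that vanish at all earlier query points, a device used in [3]. Now put $s=\lceil r^\alpha\rceil$ and define $d_j$ by (4.5), so that $r\le d_n\le C_nr$. Set $\omega=1/(8n^2d_n^2)$. Consider a method that makes $T=\lfloor c_nr^{-\alpha}\ell/\ln r\rfloor$ queries $x^1,\dots,x^T$. Below, $C$ denotes constants that depend only on $n$ and $r$.

*1. Nested boxes.* We construct boxes $Q_t=z^t+H_t[-1,1]^n$, with $H_t$ positive diagonal, and smooth functions $\Pi_t=\pi_1\cdots\pi_n$ such that

$$\Pi_t(x^1)=\dots=\Pi_t(x^t)=0,\qquad4^{-n}\le\Pi_t^2\le1\ \text{ on }Q_t.\tag{6.1}$$

The *core* of a box is the concentric box smaller by the factor $2n$. Initially $Q_0=[-1/n,1/n]^n$ and all $\pi_i=1$.

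Write $t_i=D_i\lfloor t/D_i\rfloor$ for $0\le i<n$, and $t_n=0$. We maintain two properties, which imply (6.1): $1/2\le|\pi_i|\le1$ on $Q_t$, and $\pi_i$ vanishes at the queries with indices in $(t_i,t_{i-1}]$.

When $x^t$ arrives, let $j\le n$ be the largest index such that $D_{j-1}$ divides $t$. The index ranges for $i<j$ are then empty, and those for $i>j$ are unchanged. We reset $\pi_1,\dots,\pi_{j-1}$ to 1 and keep $\pi_{j+1},\dots,\pi_n$.

We replace each of the first $j$ sides of the box by an interval of $\omega$ times its length, lying in the corresponding side of the core. The other sides are kept. These intervals and the new $\pi_j$ are chosen as follows.

- **Case $j<n$.** Polynomials in $x_1,\dots,x_j$ of degree less than $d_i$ in $x_i$ form a space of dimension $D_j$. There are fewer than $D_j$ queries with indices in $(t_j,t]$, so a nonzero polynomial $\pi_j$ in this space vanishes at all of them. Normalize its maximum modulus on the core of $Q_{t-1}$ to 1, and choose the new sides to contain a maximizer. By Markov's inequality, $\pi_j$ varies on $Q_t$ by at most $\sum_{i\le j}4n\omega d_i^2\le1/2$.

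- **Case $j=n$.** The function $\pi_n$ always depends only on $x_n$. By the maintained properties, the queries with indices at most $t-D_{n-1}$ have their last coordinate outside the last side of $Q_{t-1}$. Divide the last side of the core into $d_n>D_{n-1}$ equal parts. The interior of one part contains the last coordinate of no query. Center the new last side, of half-length $h$, at the midpoint $z_n^t$ of this part. Set $\pi_n=\chi((x_n-z_n^t)/h)$, where $\chi$ is a fixed smooth function equal to 1 on $[-1,1]$ and supported in $(-2,2)$. Its support lies in the chosen part because $2\omega\le1/(2nd_n)$. Shrink the other sides about their centers.

Both properties are preserved. The boxes are nested, and so are their cores.

*2. The answers.* Define

$$g_t(x)=4^{nt}\,\Pi_{t-1}(x)^2H_t^{-2}(x-z^t),\qquad G^0=\sum_{t=1}^Tg_t,\qquad\beta=4(n+3)^2\delta.$$

At $x^t$ we return the value and Jacobian of $\beta(g_1+\dots+g_t)$. By (6.1), all later terms vanish there together with their Jacobians.

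Let $h_*$ be the smallest half-length of a side of $Q_T$. After the method outputs $\hat x$, choose $z^*$ in the core of $Q_T$ with $\|z^*-\hat x\|\ge h_*/(2n)$.

Put $\xi=H_t^{-1}(x-z^t)$ and $\xi^*=H_t^{-1}(z^*-z^t)$. Since the cores are nested, $\|\xi^*\|\le1/2$. Therefore

$$\langle H_t^{-2}(x-z^t),x-z^*\rangle=\langle\xi,\xi-\xi^*\rangle$$

is at least $-1/16$ everywhere and at least $1/2$ outside $Q_t$.

For $x\notin Q_T$, let $t$ be the first positive index with $x\notin Q_t$. The terms after the $t$-th contribute nonnegatively, and (6.1) gives

$$\langle G^0(x),x-z^*\rangle\ge\tfrac12\,4^{n(t-1)}-\tfrac1{16}\sum_{1\le\tau<t}4^{n\tau}\ge\tfrac14.\tag{6.2}$$

*3. Size of the derivatives.* Put $W=\omega^{-sT}$. Side $i$ is shortened at most $T/D_{i-1}$ times. Since $d_i=sD_{i-1}$, its half-length $h_i$ always satisfies $h_i^{-d_i}\le CW$.

By rescaling and the equivalence of norms on a fixed polynomial space, $\|\pi_j\|_r\le CW^n$ for $j<n$. Also $\|\pi_n\|_r\le CW$, because $r\le d_n$. Since $4^{nT}\le W^n$, the quantities $\|G^0\|_r$, $\|\Pi_T^2\|_r$ and $1/h_*$ are all at most

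$$M=CW^{2n^2+n+2}.$$

We have $\ln W\le C_nr^\alpha T\ln r$. A small enough $c_n$ therefore ensures $M^3\le C2^{\ell/2}$.

*4. The final map.* Let $b=-G^0(z^*)/\Pi_T(z^*)^2$, so that $\|b\|\le CM$. Define

$$G^1(x)=G^0(x)+\Pi_T(x)^2\big(b+\Lambda(x-z^*)\big),$$

where $\Lambda$ is a sufficiently large constant multiple of $M^2$.

The map $G^0+\Pi_T^2b$ vanishes at $z^*$ and has Lipschitz constant at most $CM^2$ on $X$. Hence (6.1) gives $\langle G^1(x),x-z^*\rangle\ge\|x-z^*\|^2$ on $Q_T$.

Outside $Q_T$ we have $\Lambda\|x-z^*\|\ge\Lambda h_*/2\ge\|b\|$. The added term thus contributes nonnegatively, and (6.2) holds for $G^1$.

Since $\|x-z^*\|\le n+3$ on $X$, the map $G=\beta G^1$ satisfies **C1**. It agrees with all the answers given. For large $\ell$ we have $\|G\|_r\le C\delta M^3\le1$, so $G\in\mathcal G(r,\ell)$, while $\|\hat x-z^*\|\ge1/(2nM)>\delta$. The method fails on $G$. ∎

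## 7. Concluding remarks

For $C^\infty$ convex programs with a KKT pair, the ill-conditioning caused by a large scaling parameter costs only $o(\ln k)$ operations. Second order conditions are therefore not needed for R-superlinear decrease of the residual. By Theorem 4, some further assumption is needed for the stronger conclusions of [4], namely a definite order of convergence and superlinear convergence of the iterates themselves.

The maps constructed in Theorem 5 need not be gradients of convex functions. For convex programs with $n\ge2$ and $C^{r+1}$ data, our bounds place the best coefficient of $\ln(1/\varepsilon)$ in the evaluation count between the orders $r^{-1}$ and $r^{-2^{1-n}}$. Closing this gap remains open.

The method also restarts from unit multipliers at every step and relies on real algebraic decision procedures. It would be useful to know whether the rate of Theorem 3 can be attained with primal-dual Newton systems alone.
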